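# APPROXIMATION SCHEMES WITHOUT GOOD POLYNOMIAL-TIME RELAXATIONS, UNLESS NP HAS SMALL CIRCUITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT.

A class of bounded integer programs can be solved in polynomial time exactly when the facets of its convex hulls can be identified in polynomial time. We show that the analogue for approximation, with a fixed relaxation in place of the convex hull, fails unless NP has polynomial-size circuits.

Under this assumption we give a class of zero-one minimization problems in $n$ variables, and a constant $\delta>0$, with two properties. Every nonnegative objective can be optimized within a factor $1+n^{-\delta}$ in polynomial time. Yet every polynomially solvable convex relaxation, with any number of constraints, has integrality gap above $2^{n^\delta}$ on infinitely many instances.

We do not claim that this class can be recognized efficiently. If some disjoint pair of NP sets cannot be separated by polynomial-size circuits, we also obtain problems that have approximation schemes on all instances. Their gaps are exponential with one general integer variable, polynomial for zero-one minimization, and unbounded for zero-one maximization.

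## 0. INTRODUCTION.

This paper concerns families of bounded integer programs

$$\text{(P)}\qquad \operatorname{opt}(I,w)=\min\{wx \mid x\in D_I\}.$$

An instance $I$ from a class $\mathcal K$ describes a nonempty finite set $D_I\subseteq\mathbb Z^n_+$, and $w\ge0$ is an arbitrary rational vector. In every family that we construct, "$x\in D_I$" can be tested in polynomial time.

Padberg and Rao [15], Grötschel, Lovász and Schrijver [11], and Karp and Papadimitriou [14] related optimization to the identification of violated inequalities. The resulting equivalence makes the polyhedral method complete for exact optimization. Any polynomial algorithm for all linear objectives yields a linear description with a polynomial identification routine.

For a hard problem one uses only those classes of inequalities that can be identified efficiently. In [15] these are the subtour and 2-matching constraints of the travelling salesman problem. They define a relaxation, which is judged by its integrality gap. It is natural to ask whether the method is still complete.

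**Relaxation Problem:** *Suppose that (P) can be approximated well for every $w\ge0$. Must there be a polynomially solvable relaxation of $D_I$ with a small integrality gap?*

Part of the equivalence does survive. Given an $\alpha$-approximation algorithm and a point $y\ge0$, the ellipsoid argument of Carr and Vempala [2] finds either a valid inequality violated by $y$, or a convex combination of solutions dominated by $\alpha y$. We show that such cuts cannot in general be replaced by any fixed tractable system. Our results are as follows.

**(A)** Assume NP $\not\subseteq$ P/poly. There is a class of zero-one programs with a polynomial $(1+n^{-\delta})$-approximation algorithm on which every tractable relaxation has gap above $2^{n^\delta}$ infinitely often (Theorem 3.4). The assumption is necessary. A gap of $n2^n$ can always be achieved (Proposition 1.2).

The class in (A) is defined by conditions that we do not know how to test. The other results hold for all well-formed instances, under the following hypothesis.

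**(H)** *Some two disjoint sets in NP cannot be separated by circuits of polynomial size.*

Hypothesis (H) holds if NP $\cap$ coNP $\not\subseteq$ P/poly, and hence if factoring has no polynomial-size circuits; see [10] for disjoint pairs.

**(B)** Assume (H) and let $\varepsilon>0$. There is a minimization problem with one general integer variable and a $(1+n^{-\delta})$-approximation algorithm for which no tractable bound has gap $2^{n^{1-\varepsilon}}$. With zero-one variables only, the same holds for gap $n^\delta$. Here the bound need only be monotone in $w$ (Theorem 2.4).

**(C)** Assume (H). There is a zero-one maximization problem with a polynomial-time approximation scheme for which no tractable monotone bound has constant gap (Theorem 4.3).

The problems are built for this purpose. We claim nothing about the travelling salesman problem itself.

All proofs use a long chain of pairs $(I,w)$. Some steps change $w$, and monotonicity or concavity controls the bound. The other steps change $I$ in a way that no small circuit can detect from the current $w$, and each of these moves the optimum slightly. An approximation algorithm pays for one such step. A relaxation must be consistent across objectives, and so it pays for all of them.

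Section 1 contains definitions and tools. Section 2 gives the basic construction and proves (B). Sections 3 and 4 prove (A) and (C).

Earlier lower bounds for general relaxations, such as [1], [3], [8], [17], restrict the number of inequalities. The matching polytope [17] shows that such bounds do not restrict systems with an identification routine. Feige and Jozeph [7] proved a separation in the opposite direction: under standard assumptions, some relaxations have no efficient rounding that matches their gap.

The closest results come from mechanism design. Dughmi and Roughgarden [6] turn a *fully* polynomial approximation scheme for a packing problem into exact optimization over a fixed set of distributions. Black-box transformations of general algorithms are ruled out in [4], [9], [16]. Our results concern explicit problems with linear objectives, and they apply to every tractable relaxation, however it is obtained. Two ideas that we use appear in the work of Dobzinski, Dughmi and Vondrák on submodular valuations [5]: amplifying a small loss through many rounds, and hiding NP witnesses by list-decodable codes.

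## 1. TRACTABLE BOUNDS.

A *monotone bound* for (P) is a function $\varphi(I,w)$, defined for $I\in\mathcal K$ and rational $w\ge0$, which is nondecreasing in $w$ and satisfies $0\le\varphi\le\operatorname{opt}$. It is a *relaxation* if it is also concave in $w$. Its *gap* on $I$ is the least $\Gamma\le\infty$ with $\operatorname{opt}(I,w)\le\Gamma\varphi(I,w)$ for all $w$.

We call $\varphi$ *tractable* if it can be computed within a factor $1+1/N$ by circuits of size polynomial in $N$ and the length of $(I,w)$. We identify sets with their incidence vectors.

**Remark 1.1.** If $D_I\subseteq R_I\subseteq\mathbb R^n_+$, then $\inf\{wx\mid x\in R_I\}$ is a relaxation. By [11] it is tractable when $R_I$ is a polytope, or the projection of one, whose inequalities have polynomial encoding length and can be identified in polynomial time. The definition also admits nonlinear, randomized and nonuniform methods. A fully polynomial scheme makes $\operatorname{opt}$ itself tractable, so the schemes in our theorems cannot be fully polynomial.

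**Proposition 1.2.** *A zero-one family (P) with a polynomial approximation algorithm of any finite ratio has a tractable monotone bound of gap at most $n$. It also has a polynomially solvable linear relaxation of gap at most $n2^n$.*

**Proof:** We may assume $0\notin D_I$. Put $g(S)=1$ if $S$ meets every feasible set, and $g(S)=0$ otherwise. Running the algorithm on the incidence vector of $S$ computes $g(S)$.

Let $\tau$ be the largest number with $g(\{j\mid w_j\ge\tau\})=1$. Then $\tau\le\operatorname{opt}\le n\tau$, and $\tau$ is monotone in $w$.

The inequalities $x\ge0$ and $x(S)\ge2^{|S|-n}g(S)$ are valid and imply $wx\ge2^{-n}\tau$. Their right-hand side is nondecreasing. It is supermodular because the union of two incomparable sets is larger than both. Hence the greedy algorithm solves this linear program. ∎

Call a pair $(A_0,A_1)$ of disjoint sets of strings *hard* if no polynomial-size circuits separate it. The next two lemmas are standard minimax and hybrid arguments; compare [13].

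**Lemma 1.3.** *Let $(A_0,A_1)$ be hard and let $P$ be a polynomial. For infinitely many $k$ there are distributions $\mu_0,\mu_1$ on the strings of length $k$ in $A_0,A_1$ which no circuit of size $P(k)$ distinguishes with advantage above $1/P(k)$.*

**Proof:** Suppose this fails for all large $k$. Lengths at which one set is empty are separated by a constant.

At any other length, let one player choose $(a_0,a_1)\in A_0\times A_1$ and the other a circuit $C$ of size at most $P(k)+1$, with payoff $C(a_1)-C(a_0)$. The minimax theorem gives a random circuit with $\mathbb EC(a_1)-\mathbb EC(a_0)\ge1/P(k)$ for all pairs. Some average of $O(kP(k)^2)$ samples is within $1/(3P(k))$ of $\mathbb EC$ on all $2^k$ strings. A threshold on this average separates the pair, a contradiction. ∎

For $\alpha\in\{0,1\}^\ell$, let $\operatorname{Com}(\alpha)$ consist of independent samples from $\mu_{\alpha_1},\dots,\mu_{\alpha_\ell}$.

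**Lemma 1.4.** *Let $\varphi$ be tractable, $(A_0,A_1)$ hard, $N=N(k)$ a polynomial, and $\eta=1/N$. For infinitely many $k$ there are $\mu_0,\mu_1$ and a function $f$ on all pairs $(I,w)$ of length at most $N$, whether or not $I\in\mathcal K$, such that:*

*(i) $|f-\ln\varphi|\le\eta$ whenever $I\in\mathcal K$ and $|\ln\varphi|\le N$.*

*(ii) Let $Y$ be a pair $(I,w)$ with $\ell\le N$ strings of length $k$ left blank, and let $(Y,\alpha,\alpha')$ have any joint distribution. Filling the blanks with a fresh sample of $\operatorname{Com}(\alpha')$ instead of $\operatorname{Com}(\alpha)$ changes $\mathbb Ef$ by at most $\eta$.*

**Proof:** Let $f$ be the rounded logarithm of a sufficiently accurate circuit for $\varphi$, truncated to $[-N,N]$. Apply Lemma 1.3 with $P$ larger than $2N^3$ and larger than the circuit size of the tests "$f>\tau$".

For (ii), fix $Y,\alpha,\alpha'$ and change one string at a time, with the other strings fixed. Each probability $\Pr(f>\tau)$ changes by at most $1/P$. Integrating over $\tau$ and summing over the strings bounds the total change by $2N\ell/P\le\eta$. ∎

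Whenever we use this lemma, we assume for contradiction that the gap is at most $2^n$ on all large instances. We evaluate $\varphi$ only where the optimum is positive. Then $|\ln\varphi|$ is polynomially bounded, so (i) applies once $N$ is large enough.

Our last tool is a concatenated Reed–Solomon code. Given a code $c:\{0,1\}^\kappa\to\mathbb Z_q^m$, put $G=[m]\times\mathbb Z_q$. Each word $y$ partitions $G$ into $q$ *lines*

$$\Lambda(y,b)=\{(i,c(y)_i+b)\mid i\in[m]\},\qquad b\in\mathbb Z_q .$$

**Lemma 1.5.** *Let $q\ge2$ and $1/\gamma$ be powers of two. There is a code of minimum distance at least $m/3$, with $m$ a power of two polynomial in $\kappa,q,1/\gamma$ and with $\Delta=\gamma m$ an integer, that has the following property. In polynomial time one can encode, and for any $H\subseteq G$ one can list all $y$ such that*

$$(1.1)\qquad |H\cap\Lambda(y,b)|>|H|/q+\Delta\quad\text{for some } b.$$

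**Proof:** Let $K$ be the least power of two above $16\kappa q/\gamma^4$, and let $\mathbb F$ be the field of order $K$. Let $\psi:\mathbb F\to\mathbb Z_q$ have equal fibres. Read $y$ as the coefficients of a polynomial $F_y$ of degree below $\kappa$. Put $m=K^3$ and

$$c(y)_{\xi,\zeta,\zeta'}=\psi(\zeta F_y(\xi)+\zeta').$$

The distance is at least $(1-\kappa/K)(1-1/q)m\ge m/3$.

Fix $b$. For $x\in\mathbb F$ let $u_x(\zeta,\zeta',a)=[a=\psi(\zeta x+\zeta')+b]-1/q$. These vectors are orthogonal and have squared norm at most $K^2$. Let $H_\xi$ be the part of $H$ over $\xi$, so that $|H_\xi|\le qK^2$.

Mark $(\xi,x)$ if $\langle H_\xi,u_x\rangle\ge\gamma K^2/2$. By Bessel's inequality at most $4qK/\gamma^2$ points are marked. If (1.1) holds for $b$, then $F_y$ passes through at least $\gamma K/2>\sqrt{4\kappa qK/\gamma^2}$ marked points. Given $T$ points, the algorithm of Guruswami and Sudan [12] finds in polynomial time all polynomials of degree below $\kappa$ through more than $\sqrt{\kappa T}$ of them. ∎

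Given nonnegative weights on $G$, let $H_r$ be the set of the $r$ heaviest elements, with ties broken in a fixed order. The weight vector is a nonnegative combination of the sets $H_r$. Therefore

$$(1.2)\qquad |S'\cap H_r|\le\alpha|S\cap H_r|\ \text{ for all } r\quad\text{implies}\quad w(S')\le\alpha w(S).$$

## 2. BOUNDED INTEGER PROGRAMS WITHOUT GOOD MONOTONE BOUNDS.

Suppose that each string of $A_b$ has a *$b$-witness*, which can be checked in polynomial time. In this section $(A_0,A_1)$ is the pair of (H), so no string has witnesses of both kinds. In random experiments we use one fixed witness for each string.

An instance contains $e_1,\dots,e_L$, each a tuple of $\ell$ strings of length $k$. An *opening* of $e_j$ lists bits $\alpha_1,\dots,\alpha_\ell$ and an $\alpha_i$-witness for the $i$-th string. Its *type* is $\alpha_1$, and its *payload* is $\alpha_2\dots\alpha_\ell$. Openings are padded to a common length $\kappa\ge k$, polynomial in $k$ and $\ell$. They end in a parity bit, so changing one bit of an opening never gives an opening.

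There are $L-1$ *blocks* of zero-one variables. A block has $2\kappa$ rows, named $(i,1)$ and $(i,2)$ for $i\in[\kappa]$. A row has $\kappa$ cells, and a cell has four elements $(a,r)\in\{0,1\}^2$. We use two kinds of subsets of a block.

* A *thin pattern* with word $v\in\{0,1\}^\kappa$ has one element in every cell. In rows $(i,1)$ and $(i,2)$ these elements have $a=v_i$.
* A *row pattern* with word $u\in\{0,1\}^\kappa$ lies in a single row. In the $l$-th cell it has two elements $(0,r_0)$ and $(1,r_1)$, with $r_0\oplus r_1=u_l$.

An *escape* is a row pattern in some block $j$ whose word is not a type 0 opening of $e_j$. For $1\le t\le L$, a *selector of stage $t$* consists of

* a row pattern in each block $j<t$, whose word is a type 0 opening of $e_j$, and
* a thin pattern in each block $j\ge t$, whose word is a type 1 opening of $e_{j+1}$.

The *word* of the selector is its word in block $t$, or $0^\kappa$ if $t=L$.

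In all our minimization problems there are two kinds of feasible solution. The first is an escape, with all other variables zero. The second is a selector together with a *payment*, which is a vector on additional variables.

Cheapest patterns are easy to compute, since their cost separates over the bits of the word. A cheapest escape is also easy to compute. In each row take the cheapest word, and if it is a type 0 opening of $e_j$, make the cheapest change of one bit.

Let $X_t$ consist of cheapest row patterns in the blocks $j<t$ and cheapest thin patterns in the blocks $j\ge t$. Let $X_t(v)$ be the same set with a cheapest thin pattern of word $v$ in block $t$. Put $X_L(v)=X_L$.

**Lemma 2.1.** *Suppose no string of the instance has witnesses of both kinds. Let $X$ be a selector of stage $t$ and word $v$ that is cheaper than every escape. Then $X_t(v)$ is a selector of cost at most $w(X)$. Moreover, either $v$ is the word of $X_t$, or $X_{t+1}$ is a selector of cost at most $w(X)$.*

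**Proof:** Let $\rho_j$ be the least cost of a row pattern in block $j$. If the words of two thin patterns differ in bit $i$, their union contains row patterns in both rows $(i,1)$ and $(i,2)$. Their costs then add up to at least $2\rho_j$. Thus all thin patterns of cost below $\rho_j$ have the same word.

For $j<t$ we have $\rho_j\le w(X)$. A cheapest row pattern is therefore not an escape, and its word is a type 0 opening.

For $j>t$ the tuple $e_j$ has a type 1 opening, so every row pattern in block $j$ is an escape. Hence $\rho_j>w(X)$, and a cheapest thin pattern has the same word as the pattern of $X$. This proves the first assertion.

Now let $t<L$. If the pattern of $X$ in block $t$ costs less than $\rho_t$, then $v$ is the word of $X_t$. Otherwise a cheapest row pattern in block $t$ costs no more than this pattern. It is then not an escape, and $X_{t+1}$ is as claimed. ∎

An instance has *level $s$* if $e_1,\dots,e_s$ have type 0 and the other tuples have type 1. Its selectors can only have stage $s$ or $s+1$.

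Given openings $o_j$ for $j\ne t$, of type 0 for $j<t$ and type 1 for $j>t$, define a random set $Z_t$. In every row of each block $j<t$, take a uniformly random row pattern with word $o_j$. In each block $j\ge t$, take a uniformly random thin pattern with word $o_{j+1}$. Note that $Z_t$ does not involve $e_t$.

**Lemma 2.2.** *The set $Z_t$ contains a selector of stage $t$, no selector of a later stage, and no escape. In an instance of level $t$, the sets $Z_t$ and $Z_{t+1}$ can be drawn jointly so that $Z_t\subseteq Z_{t+1}$.*

**Proof:** The only row patterns in $Z_t$ lie in blocks $j<t$ and have word $o_j$. This gives the first assertion.

For the second, only block $t$ changes. If the $l$-th cell of a row contains $(a,r)$, add $(1-a,\ r\oplus(o_t)_l)$. Since $r$ is uniform, the result is uniform among the two pairs with the required parity. ∎

**Lemma 2.3.** *Assume (H). Let $\ell=1$, and let $L$, $n$ and $\log P_L$ be polynomial in $k$, where $2\le P_1\le\dots\le P_L$. Suppose every selector has a payment, and all payments of stage $t$ have coordinate sum between $P_t/2$ and $P_t$. Then every tractable monotone bound has gap at least $\min\{2^n,\ P_{L-1}/(6P_1)\}$ on infinitely many instances.*

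**Proof:** Suppose not, and apply Lemma 1.4 with $\eta\le1/(3L)$. Let $I_t$ be the random instance of level $t$ with strings drawn independently from $\mu_0$ and $\mu_1$. Let $w_t$ be $0$ on $Z_t$, $P_L$ on the other block elements, and $1$ on the payment variables.

Lemma 2.2 and monotonicity give

$$\mathbb Ef(I_t,w_{t+1})\le\mathbb Ef(I_t,w_t)+2\eta .$$

The vector $w_{t+1}$ does not involve $e_{t+1}$, so Lemma 1.4(ii) gives

$$\mathbb Ef(I_{t+1},w_{t+1})\le\mathbb Ef(I_t,w_{t+1})+\eta .$$

Since $\operatorname{opt}(I_1,w_1)\le P_1$, summation yields $\mathbb E\ln\varphi(I_{L-1},w_{L-1})\le\ln P_1+1$. Some outcome therefore has $\varphi\le3P_1$.

In that outcome every escape costs at least $P_L$, and every selector has stage at least $L-1$. The optimum is thus at least $P_{L-1}/2$, a contradiction. ∎

**Theorem 2.4.** *Assume (H) and let $\varepsilon>0$. There are $\delta>0$ and two families (P), each with a polynomial $(1+n^{-\delta})$-approximation algorithm on all instances, such that:*

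*(i) In the first family all variables but one are zero-one. Every tractable monotone bound has gap above $2^{n^{1-\varepsilon}}$ on infinitely many instances.*

*(ii) In the second family all variables are zero-one. Every tractable monotone bound has gap above $n^\delta$ on infinitely many instances.*

**Proof:** Take $\ell=1$. In both cases $n$ is polynomial in $k$. Instances with bounded $k$ are solved by enumeration, so a ratio of $1+2/k$ suffices.

(i) Let $L=k^C$ for a constant $C$. The payment of stage $t$ is a single integer $P_t$, where $P_1=k$ and $P_{t+1}=P_t+\lceil P_t/k\rceil$. Then

$$1+1/k\le P_{t+1}/P_t\le1+2/k.$$

The algorithm compares a cheapest escape with the solutions given by those $X_t$ that are selectors. By Lemma 2.1 its ratio is at most $1+2/k$.

We have $P_{L-1}/P_1\ge2^{(L-2)/k}$ and $n=8\kappa^2(L-1)+1$, where $\kappa$ does not depend on $C$. For large $C$, Lemma 2.3 gives (i).

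(ii) Let $L=k^2$ and $s_t=k+t$. Let $q$ be the least power of two with $q\ge s_L$. Take the code of Lemma 1.5 for words of length $2\kappa$, with $1/\gamma$ the least power of two that is at least $8qL$. The payment variables are the elements of $G$.

For any weights, let $\mathcal L$ be the union of the lists of the sets $H_r$. Its size is bounded by a fixed polynomial in $k$. Let $\Pi$ be an initial segment of $\{0,1\}^\kappa$ whose size is polynomial and exceeds this bound. For the finitely many $k$ where this is impossible, take all strings.

A payment for a selector of stage $t$ and word $v$ is obtained by choosing $\pi\in\Pi$ and deleting at most $2tq\Delta s_t$ elements from

$$S_t(v\pi)=\Lambda(v\pi,0)\cup\dots\cup\Lambda(v\pi,s_t-1).$$

Its size lies between $3s_tm/4$ and $s_tm$. Lemma 2.3 gives a gap of at least $k/12$.

The algorithm tries a cheapest escape. It also tries every selector $X_t(v)$ for which $v$ is the word of $X_t$ or the first half of a word in $\mathcal L$. For each of these it finds a cheapest payment by trying all $\pi$.

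Consider an optimal solution of stage $t$, with word $v$, suffix $\pi$ and payment $S$. By Lemma 2.1 the algorithm matches its cost, unless $v\pi\notin\mathcal L$ and $X_{t+1}$ is a selector costing no more than the optimal one.

In that case let $v'$ be the word of $X_{t+1}$, and choose $\pi'\in\Pi$ with $v'\pi'\notin\mathcal L$. Obtain $S'$ from $S_{t+1}(v'\pi')$ by deleting as many heaviest elements as allowed.

For a word outside $\mathcal L$, any union of $s$ of its lines meets $H_r$ in $sr/q$ elements, up to an error of $q\Delta$. Writing $d_r=\max\{0,\ r/q-(2t+1)q\Delta\}$, we obtain

$$|S\cap H_r|\ge s_td_r,\qquad |S'\cap H_r|\le s_{t+1}d_r .$$

By (1.2), $w(S')\le(1+1/k)w(S)$. ∎

## 3. ZERO-ONE PROGRAMS WITH AN EXPONENTIAL GAP.

By Proposition 1.2, monotonicity alone cannot force a zero-one gap above $n$, so we now use concavity. A payment will consist of most of the items in a hidden list. At each step a fraction $1/q$ of the items becomes free, and their weight passes to the remaining items. The next stage replaces the free items by new ones. The cost of the list then grows geometrically while its size stays fixed.

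In this section $A_b$ is the set of Boolean formulas that have exactly one satisfying assignment, in which the first variable equals $b$. A $b$-witness is a satisfying assignment with first bit $b$.

This pair is hard if NP $\not\subseteq$ P/poly. Indeed, after renaming variables, a separator computes every bit of a unique satisfying assignment. The randomized reduction of Valiant and Vazirani [18], from satisfiability to formulas with a unique solution, then gives polynomial-size circuits for satisfiability.

Let $k\ge4$, let $q$ be the power of two with $k\le q<2k$, and put

$$L=q^2,\qquad \theta=q/(q-1),\qquad \gamma=1/(8L).$$

Take the code of Lemma 1.5 for witnesses padded to length $k$. Put $g_t=2t\Delta$, so that $g_t\le m/4$ for $t\le L$.

The payment variables, called *items*, form $m$ columns of $q+L$ items each. A *placement* is an injection $\lambda$ from $G$ to the items that sends $\{i\}\times\mathbb Z_q$ into column $i$. Choose $\ell$ so that placements are encoded by $\ell-1$ bits. The number $n$ of block elements and items is polynomial in $k$.

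An instance consists of $e_1,\dots,e_L$ and further formulas $d_1,\dots,d_L$ of length $k$. A set $O\subseteq G$ is *$t$-admissible* if one of the following holds:

(a) $|O|\le qg_t$, and $|O\cap\Lambda(y,b)|\le g_t+\Delta$ for all $b$ and all 0-witnesses $y$ of $d_t$.

(b) For some 1-witness $\sigma$ of $d_t$, we have $O\supseteq\Lambda(\sigma,0)$ and $|O\setminus\Lambda(\sigma,0)|\le(q-1)(g_t-\Delta)$.

In either case $|O|\le qm/2$.

For $2\le t\le L-1$, a selector of stage $t$ displays payloads $p_{t-1}$ and $p_{t+1}$ of $e_{t-1}$ and $e_{t+1}$. If $p_{t-1}\oplus p_{t+1}$ encodes a placement $\lambda_t$, the payments of the selector are the sets $\lambda_t(G\setminus O)$ with $O$ $t$-admissible. Other selectors have no payment.

Feasibility can be tested in polynomial time. If $|O|\le qg_t$, any witness violating (a) satisfies (1.1) with $H=O$. So does any witness establishing (b).

The class $\mathcal K$ consists of the instances in which every formula has exactly one satisfying assignment and, for some $s$ with $2\le s\le L-2$:

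* $e_j$ and $d_j$ have type 0 for $j\le s$ and type 1 for $j>s$;
* $\lambda_s$ and $\lambda_{s+1}$ are placements, and the witnesses $y$ of $d_s$ and $\sigma$ of $d_{s+1}$ satisfy, for some $b$,

$$(3.1)\qquad \lambda_{s+1}(G\setminus\Lambda(\sigma,0))=\lambda_s(G\setminus\Lambda(y,b)).$$

**Lemma 3.1.** *Given $I\in\mathcal K$ and $\lambda_t$, a payment of stage $t$ within a factor $\theta$ of the cheapest can be found in polynomial time.*

**Proof:** Transfer the weights to $G$ by $\lambda_t$. Search the lists of all sets $H_r$ for the unique witness of $d_t$.

Suppose it is found. For a 0-witness, the admissible sets form a truncated partition matroid, and the greedy algorithm finds a heaviest one. For a 1-witness, sorting finds a heaviest set of each of the kinds (a) and (b).

Suppose it is not found. Then $O^*=H_{qg_t}$ satisfies (a), and it is a heaviest set of that kind. Any set $O$ of kind (b) satisfies

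$$|H_r\setminus O|\ge r-(r/q+\Delta)-(q-1)(g_t-\Delta)\ge(r-qg_t)/\theta .$$

Since $|H_r\setminus O^*|=\max\{0,\ r-qg_t\}$, the claim follows from (1.2). ∎

**Lemma 3.2.** *On $\mathcal K$, problem (P) has a polynomial $\theta$-approximation algorithm.*

**Proof:** Compare a cheapest escape with the selectors among the sets $X_t$, each completed by Lemma 3.1. In an instance of level $s$ only stages $s$ and $s+1$ occur, and their placements do not depend on the selector. By Lemma 2.1 it therefore suffices to show that every payment of stage $s$ contains a payment of stage $s+1$.

Let $O$ be $s$-admissible. It is of kind (a), so

$$|O\setminus\Lambda(y,b)|\le(q-1)(g_s+\Delta)=(q-1)(g_{s+1}-\Delta).$$

By (3.1), the set

$$O'=\Lambda(\sigma,0)\cup\lambda_{s+1}^{-1}\lambda_s(O\setminus\Lambda(y,b))$$

is $(s+1)$-admissible of kind (b), and $\lambda_{s+1}(G\setminus O')\subseteq\lambda_s(G\setminus O)$. ∎

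We turn to the lower bound. A *state at time $t$* is a pair $(\lambda,R)$. Here $\lambda$ is a placement, and $R$ is a set of *retired* items, $t$ in each column, none of which is placed.

Given $y,\sigma,b$, the *successor* $(\lambda',R')$ is formed by three operations in each column $i$:

1. Retire the item in position $c(y)_i+b$.
2. Put in its place a uniformly chosen item that was neither placed nor retired.
3. Exchange the contents of positions $c(y)_i+b$ and $c(\sigma)_i$.

The two placements are then related as in (3.1). The successor of a uniform state is a uniform state for every fixed $y,\sigma,b$, because its distribution is invariant under permutations of each column.

For $2\le t\le L-2$, define the experiment $\mathcal E_t$ as follows.

*Step 1:* Draw $d_j$ from $\mu_0$ for $j\le t$ and from $\mu_1$ for $j>t$. Let $y,\sigma$ be the witnesses of $d_t,d_{t+1}$.

*Step 2:* Draw a uniform state $(\lambda,R)$ at time $t$, a uniform $b\in\mathbb Z_q$, and the successor $(\lambda',R')$.

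*Step 3:* Draw uniform payloads $p_j$ for $j\ne t,t+1$. Put $p_{t+1}=p_{t-1}\oplus\lambda$ and $p_t=p_{t+2}\oplus\lambda'$.

*Step 4:* Let $e_j=\operatorname{Com}(0p_j)$ for $j\le t$ and $e_j=\operatorname{Com}(1p_j)$ for $j>t$. Draw $Z_t\subseteq Z_{t+1}$ as in Lemma 2.2.

This produces an instance $I\in\mathcal K$ of level $t$.

Put $\Omega=qm\theta^L$. Let $w$ be $0$ on $Z_t\cup R$, $\theta^t$ on the items placed by $\lambda$, and $\Omega$ elsewhere. Define $w'$ in the same way from $Z_{t+1}$, $R'$, $\lambda'$ and $\theta^{t+1}$. With $f$ as in Lemma 1.4, let $\Phi_t=\mathbb Ef(I,w)$ in $\mathcal E_t$.

**Lemma 3.3.** *If $\varphi$ is a tractable relaxation of gap at most $2^n$ on these instances, then $\Phi_{t+1}\le\Phi_t+9\eta$ for $2\le t\le L-3$.*

**Proof:** For $\beta\in\mathbb Z_q$, obtain $w^\beta$ from $w$ by giving weight $0$ to $\lambda(\Lambda(y,\beta))$ and weight $\theta^{t+1}$ to the other placed items. Then

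$$(3.2)\qquad \frac1q\sum_\beta w^\beta=w,\qquad w'\le w^b .$$

Under each of these vectors the optimum is positive. An escape costs at least $\Omega$, and a payment has at least $qm/2\ge2m$ items, of which at most $m$ have weight zero. Hence Lemma 1.4(i) applies.

Let $\beta$ be uniform and independent of everything else. Since $\ln\varphi$ is concave in the weights, (3.2) gives

$$(3.3)\qquad \mathbb Ef(I,w^\beta)\le\Phi_t+2\eta .$$

The value $b$ enters $I$ only through the payload of $e_t$. Neither $w^b$ nor $w^\beta$ involves the strings of $e_t$ or their witnesses. If $e_t$ is replaced by $\operatorname{Com}(0^\ell)$, the pairs $(I,w^b)$ and $(I,w^\beta)$ therefore have the same distribution. Two applications of Lemma 1.4(ii) give

$$(3.4)\qquad \mathbb Ef(I,w^b)\le\mathbb Ef(I,w^\beta)+2\eta .$$

Monotonicity and (3.2) give

$$(3.5)\qquad \mathbb Ef(I,w')\le\mathbb Ef(I,w^b)+2\eta .$$

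It remains to compare $(I,w')$ in $\mathcal E_t$ with $(I,w)$ in $\mathcal E_{t+1}$. In both, $Z_{t+1}$ can be generated without $e_{t+1}$. Replace $e_{t+1}$ by $\operatorname{Com}(0^\ell)$ in both experiments, at a total cost of $2\eta$. After this, both have the following description.

* The state at time $t+1$ is uniform and independent of all the formulas $d_j$.
* The payloads $p_j$, $j\ne t+1$, are uniform subject to $p_t\oplus p_{t+2}$ encoding the placement of that state.
* The remaining $e_j$ and the weight vector are generated from these data by the same rule.

The only difference is that $d_{t+1}$, which is independent of the rest, comes from $\mu_1$ in one experiment and from $\mu_0$ in the other. One more application of Lemma 1.4(ii) yields

$$\Phi_{t+1}\le\mathbb Ef(I,w')+3\eta .$$

Adding (3.3), (3.4) and (3.5) proves the lemma. ∎

**Theorem 3.4.** *There is $\delta>0$ such that the zero-one programs of the class $\mathcal K$ have the following properties.*

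*(i) A deterministic polynomial algorithm finds a solution of cost at most $(1+n^{-\delta})\operatorname{opt}(I,w)$ for every $I\in\mathcal K$ and every $w\ge0$.*

*(ii) Some tractable relaxation has gap at most $2^{n^\delta}$ on all sufficiently large instances of $\mathcal K$ if and only if NP $\subseteq$ P/poly.*

**Proof:** Part (i) follows from Lemma 3.2, since $\theta\le1+2/k$ and $n$ is polynomial in $k$. If NP $\subseteq$ P/poly, then $\operatorname{opt}$ itself is a tractable relaxation.

Now suppose that NP $\not\subseteq$ P/poly and that $\varphi$ is as in (ii), with $\delta\le1$. Apply Lemma 1.4 with $\eta\le1/(10L)$.

In $\mathcal E_2$, the set $Z_2$ contains a selector and $O=\emptyset$ is admissible. Hence $\operatorname{opt}(I,w)\le qm\theta^2$. By Lemma 3.3, some outcome of $\mathcal E_{L-2}$ has $\varphi(I,w)\le3qm\theta^2$.

In this outcome, Lemma 2.2 shows that a solution of cost below $\Omega$ has stage $L-2$. Its payment costs at least $(qm/2)\theta^{L-2}$. The gap is therefore at least

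$$\theta^{L-4}/6\ \ge\ \exp(q-1)/6 .$$

This holds for infinitely many $k$. Since $q\ge k$ and $n$ is bounded by a fixed polynomial in $k$, it exceeds $2^{n^\delta}$ for a small $\delta$ that does not depend on $\varphi$. This is a contradiction. ∎

## 4. MAXIMIZATION PROBLEMS.

For maximization, a monotone bound is a nondecreasing function $\varphi\ge\operatorname{opt}$, and its gap is the supremum of $\varphi/\operatorname{opt}$. Large weights can no longer forbid elements, so we need different blocks.

Let $(A_0,A_1)$ be the pair of (H). An instance consists of an integer $h\ge1$ and strings $a_1,\dots,a_{M+1}$ of length $k\ge\max\{64,h^2\}$. Here $M=hL$, and $L$ is the power of two with $k\le L<2k$. The instance is padded to length at least $n$.

For $j\in[M]$, a *0-key* of block $j$ lists 0-witnesses of $a_1,\dots,a_j$. A *1-key* lists 1-witnesses of $a_{j+1},\dots,a_{M+1}$. Since $A_0$ and $A_1$ are disjoint, at most one block has keys of both kinds. We call such a block *exceptional*. Pad the keys to a common length and encode them by Lemma 1.5, with $q=2$ and $\gamma=1/(2L^2)$.

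A block now has $m$ cells. Each cell contains two copies of every $(a,r)\in\{0,1\}^2$. There are two kinds of patterns.

* A *single pattern* takes both copies of one $(a,r)$ in each cell. It is *free* if its values $a$ form the codeword of a 1-key.
* A *double pattern* takes at most $m/L$ cells in full. In every other cell it takes one copy of some $(0,r_0)$ and one copy of some $(1,r_1)$, and it *shows* the bit $r_0\oplus r_1$ there. It is *free* if, for every 0-key $u$, it shows at least $m/8$ bits that disagree with $c(u)$.

Lemma 1.5, applied to the set of pairs (cell, bit), tests freeness in polynomial time. A heaviest pattern of either kind is found by sorting.

**Lemma 4.1.** *A polynomial algorithm finds a free pattern in any block. Unless the block is exceptional, its weight is within a factor $1+1/L$ of the heaviest free pattern.*

**Proof:** We first find a heaviest free double pattern. Let $B_0$ be a heaviest double pattern. If it is not free, decoding gives a 0-key $u$ with fewer than $m/8$ disagreements. Dynamic programming then finds a heaviest double pattern $B_1$ that has at least $m/8$ disagreements with $c(u)$. Among these we take one with fewest disagreements.

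If $B_1$ has more than $m/8$ disagreements, the disagreeing bit is strictly better in each of these cells. Each such cell is then full or disagreeing in $B_0$. So $B_1$ has at most $m/8+m/L$ disagreements. It disagrees with any other codeword in at least $m/3-m/8-2m/L\ge m/8$ cells, and hence it is free.

Next we treat single patterns. Let $T$ be the $m/L$ cells of largest total weight. Let $x_i^a$ be the largest weight of an element with first coordinate $a$ in cell $i$. Decode all the sets

$$H^\tau=\{(i,a)\mid i\notin T,\ x_i^a>\tau\},\qquad \tau\ge0.$$

For each 1-key found, compute its heaviest single pattern. Return the best free pattern obtained.

If the block has no 1-key, the result is optimal. Suppose instead that it has no 0-key. Then $B_0$ is free; let $W$ be its weight. For $i\notin T$ we have $x_i^a\le WL/m$. A single pattern whose 1-key $v$ was not found has weight at most

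$$W+\sum_{i\notin T}\bigl(x_i^{c(v)_i}-x_i^{1-c(v)_i}\bigr)=W+\int_0^{WL/m}\bigl(2|H^\tau\cap\Lambda(v,0)|-|H^\tau|\bigr)\,d\tau .$$

The integrand is at most $2\Delta$, so this is at most $W+W/L$. ∎

Divide the blocks into $h$ *layers* of $L$ blocks. The ground set $E_l$ of layer $l$ consists of $32L$ *slots*, each a copy of these $L$ blocks. A *layer set* is formed by choosing $s\in\{0,\dots,L\}$ and $32L-s$ slots. In each chosen slot one takes a pattern in every block, at most $s$ of them not free.

The ground set of the problem is $E_1\times\dots\times E_h$. A feasible set is formed by choosing a layer set $S\subseteq E_1$ and, separately for each element of $S$, a feasible set for the layers $2,\dots,h$. Feasibility can be tested in polynomial time.

**Lemma 4.2.** *This maximization problem has a polynomial-time approximation scheme.*

**Proof:** Consider one layer and one value of $s$. In each slot start from the patterns of Lemma 4.1, and substitute heaviest patterns in the $s$ blocks where this gains most. Keep the best $32L-s$ slots. Finally choose the best $s$.

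If an optimal layer set has parameter $L$, this is exact. If it has parameter $s<L$, compare it with our solution for $s+1$. That solution may use a heaviest pattern in the exceptional block as well, at the price of its lightest slot. The ratio for one layer is thus at most $(1+1/L)^2$.

Optimizing from the last layer to the first gives the ratio $(1+1/L)^{2h}\le\exp(2/\sqrt k)$. Instances with bounded $k$ have a bounded number of variables and are solved by enumeration. ∎

**Theorem 4.3.** *Assume (H). There is a zero-one maximization problem that has a polynomial-time approximation scheme for all instances and all $w\ge0$, but no tractable monotone bound of constant gap.*

**Proof:** Suppose $\varphi$ has constant gap. Fix $h$, so that $n$ is polynomial in $k$, and apply Lemma 1.4 with $\eta\le1/(3M+2)$. For $1\le t\le M+1$, let $I_t$ have $a_j$ drawn from $\mu_0$ for $j\le t$ and from $\mu_1$ for $j>t$.

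Mark elements in the same way in all slots, using an independent uniform bit $r$ for each cell $i$.

* In a block $j<t$ with 0-key $u$, mark both copies of $(0,r)$ and of $(1,\ r\oplus c(u)_i)$.
* In a block $j\ge t$ with 1-key $v$, mark both copies of $(c(v)_i,\ r)$.

Let $w_t$ be the incidence vector of the tuples all of whose components are marked. It does not involve $a_t$.

For $t\le M$ we can arrange $w_t\le w_{t+1}$ in $I_t$, as in Lemma 2.2. The argument of Lemma 2.3, with the inequalities reversed, gives

$$\mathbb E\ln\varphi(I_{M+1},w_{M+1})\ge\mathbb E\ln\varphi(I_1,w_1)-1 .$$

Free single patterns show that $\operatorname{opt}(I_1,w_1)\ge(64L^2m)^h$.

In $I_{M+1}$ there are no 1-keys. Any pattern contains at most $2m(1+1/L)$ marked elements. A free pattern contains at most $2m(1+1/L)-m/8\le2m(1-1/32)$ of them. A layer set with parameter $s$ therefore contains at most

$$64L^2m\Bigl(1+\frac1L\Bigr)\Bigl(1-\frac{s}{32L}\Bigr)\Bigl(1-\frac{L-s}{32L}\Bigr)\le64L^2m\,\exp(-1/64)$$

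marked elements. Hence $\operatorname{opt}(I_{M+1},w_{M+1})\le(64L^2m)^h\exp(-h/64)$, and the gap is at least $\exp(h/64-1)$. Since $h$ is arbitrary, this is a contradiction. ∎

**Remark 4.4.** Adding all subsets of feasible sets changes no optimum, so Theorem 4.3 holds for an independence system. Suppose a randomized polynomial algorithm maximizes expected weight exactly over a set of distributions that depends only on $I$, and has constant ratio $\Gamma$. Then $\Gamma$ times its expected value is a monotone bound of gap at most $\Gamma$, and sampling shows that this bound is tractable. Under (H), no such algorithm exists for our problem. Thus the construction of Dughmi and Roughgarden [6] does not extend from fully polynomial schemes to arbitrary approximation schemes.

## REFERENCES

[1] Braun, G., S. Fiorini, S. Pokutta and D. Steurer, "Approximation Limits of Linear Programs (Beyond Hierarchies)", FOCS 2012; arXiv:1204.0957.

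[2] Carr, R. and S. Vempala, "Randomized Metarounding", Random Structures and Algorithms, 20 (2002).

[3] Chan, S.O., J.R. Lee, P. Raghavendra and D. Steurer, "Approximate Constraint Satisfaction Requires Large LP Relaxations", FOCS 2013; arXiv:1309.0563.

[4] Chawla, S., N. Immorlica and B. Lucier, "On the Impossibility of Black-Box Transformations in Mechanism Design", arXiv:1109.2067.

[5] Dobzinski, S. and J. Vondrák, "The Computational Complexity of Truthfulness in Combinatorial Auctions", EC 2012; Dughmi, S. and J. Vondrák, "Limitations of Randomized Mechanisms for Combinatorial Auctions", FOCS 2011.

[6] Dughmi, S. and T. Roughgarden, "Black-Box Randomized Reductions in Algorithmic Mechanism Design", FOCS 2010.

[7] Feige, U. and S. Jozeph, "Separation between Estimation and Approximation", ECCC Report TR14-110 (2014).

[8] Fiorini, S., S. Massar, S. Pokutta, H.R. Tiwary and R. de Wolf, "Exponential Lower Bounds for Polytopes in Combinatorial Optimization", Journal of the ACM, 62 (2015).

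[9] Gergatsouli, E., B. Lucier and C. Tzamos, "The Complexity of Black-Box Mechanism Design with Priors", arXiv:1906.10794.

[10] Grollmann, J. and A.L. Selman, "Complexity Measures for Public-Key Cryptosystems", SIAM Journal on Computing, 17 (1988).

[11] Grötschel, M., L. Lovász and A. Schrijver, "The Ellipsoid Method and its Consequences in Combinatorial Optimization", Combinatorica, 1 (1981); and *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[12] Guruswami, V. and M. Sudan, "Improved Decoding of Reed–Solomon and Algebraic-Geometry Codes", IEEE Transactions on Information Theory, 45 (1999).

[13] Impagliazzo, R., "Hard-Core Distributions for Somewhat Hard Problems", FOCS 1995.

[14] Karp, R.M. and C.H. Papadimitriou, "On Linear Characterizations of Combinatorial Optimization Problems", SIAM Journal on Computing, 11 (1982).

[15] Padberg, M.W. and M.R. Rao, "The Russian Method for Linear Inequalities III: Bounded Integer Programming", INRIA Rapport de Recherche 78, May 1981.

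[16] Pass, R. and K. Seth, "On the Impossibility of Black-Box Transformations in Mechanism Design", SAGT 2014.

[17] Rothvoss, T., "The Matching Polytope has Exponential Extension Complexity", Journal of the ACM, 64 (2017).

[18] Valiant, L.G. and V.V. Vazirani, "NP is as Easy as Detecting Unique Solutions", Theoretical Computer Science, 47 (1986).
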